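# Max-Margin Networks, Depth Collapse, and Lower Bounds for Network Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snyder and Vishwanath bound the test error of a deep Leaky-ReLU network with $n$ neurons and $s$ network support vectors by roughly $ns/m$, where $m$ is the sample size. They assume that the network's vector of path products is the max-margin classifier for its own path features. They ask when this holds, and suggest that training could enforce it. We show that, for almost every training set, it holds only for shallow classifiers. A network that satisfies it, at any depth and width, classifies every input exactly as some linear combination of its first-layer neurons does. A deep ReLU network cannot satisfy it on two classes at all, unless a pre-activation vanishes at a training point. This yields lower bounds for every training procedure. On a planar problem that width-3, depth-$L$ networks learn from $O(L^2\log L)$ examples, max-margin networks of any size need $2^{L-2}$. On another, solved by eight neurons, their test error is at least $1/6$ at every sample size. Finally, we show that the $ns/m$ bound fails if the assumption is relaxed by an arbitrarily small amount.

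## I. INTRODUCTION

A support vector machine (SVM) with few support vectors generalizes because a small part of the sample determines it. Snyder and Vishwanath [1] carried this argument over to deep networks. The output of a bias-free Leaky-ReLU network is an inner product of two vectors indexed by paths. One lists the products of the weights along the paths, and the other records how the input is gated along them. Call the network *max-margin* if the first vector solves the SVM problem for the features given by the second. Theorem 1 of [1] says that, with probability $1-\delta$, a max-margin network with $n$ neurons and at most $s$ support vectors has risk at most

$$
\frac{n+ns+s+s\ln(m/s)+\ln(1/\delta)}{m-s}. \tag{1}
$$

The reach of (1) depends on which networks are max-margin, and [1] leaves this open. It suggests three ways to bring practical networks within the theory. Gradient descent might produce max-margin networks in the limit. Training might be modified so that it does. Or trained networks might be treated as approximately max-margin.

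We show that on generic data the first two routes can lead only to shallow classifiers, and that the third loses the bound. Our contributions are as follows.

1. We prove that, for almost every training set, every max-margin network collapses to one hidden layer (Theorem 1). No relation between sample size, input dimension, depth and width is required.
2. We prove that, on such a training set with both labels present, no ReLU network with two or more hidden layers is max-margin unless a pre-activation vanishes at a training point. If the inputs have positive coordinates, none is max-margin at all (Theorem 2).
3. We derive lower bounds for all max-margin networks, however they are found. The assumption can cost exponentially many samples, and it can make learning impossible (Theorem 3).
4. We show that every ReLU network that fits the data can be made approximately max-margin without changing its function. Under the approximate assumption, (1) fails already for $n=s=2$ (Theorem 4).

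## II. RELATED WORK

Path expansions underlie the path norms of [2] and the analysis of [3]. The kernel of the path features is studied in [4]. To our knowledge, the networks that satisfy the assumption of [1] have not been characterized.

The assumption was motivated by the implicit bias of logistic regression [5]. Lyu and Li [6] later proved a property of the same form for homogeneous networks: once the loss is small, every limit direction of gradient flow is max-margin for the network's own *tangent* features. Such directions need not be locally optimal in weight space [7]. The path-space property asks for optimality against all path tensors, including those that come from no network. Our results show how much stronger this is.

Margin maximization in weight space is known to favor low rank in linear networks [8], in sufficiently deep ReLU networks [9], and in two-layer Leaky-ReLU networks on nearly orthogonal data [10]. The collapse proved here is exact, holds at every depth, and has an algebraic cause.

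To turn collapse into lower bounds we use two known limitations of shallow networks. One is Telgarsky's sawtooth argument [11]. The other is that a bias-free network with one hidden layer is a linear function plus an even one [12], [13]. The duplication of neurons that shrinks the $\ell_2$ path norm in Theorem 4 follows an idea from [2].

## III. ON MAX-MARGIN NETWORKS AS SHALLOW NETWORKS

### A. Notation and Setting

Fix $\beta\in[0,1)$ and let $\rho(z)=\max\{z,\beta z\}$, so that $\beta=0$ is ReLU. A network with $d$ hidden layers, of arbitrary widths $\Omega_1,\dots,\Omega_d$, and weights $w=(A^{(d)},\dots,A^{(0)})$ computes

$$
\mathcal N_w(x)=A^{(d)}\rho\big(A^{(d-1)}\cdots\rho(A^{(0)}x)\big),\qquad x\in\mathbb R^f .
$$

We write $a_i$ for row $i$ of $A^{(0)}$. The predicted label is $\operatorname{sign}\mathcal N_w(x)$, with $\operatorname{sign}0=+1$. The *risk* is the probability of misclassification. The training set is $S=\{(x^k,y^k)\}_{k=1}^m$, and $w$ *separates* $S$ if $y^k\mathcal N_w(x^k)>0$ for all $k$.

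The *gate* $\sigma^{(l)}_i(x)$ of neuron $i$ in layer $l$ is $1$ (open) if its pre-activation is positive, and $\beta$ (closed) if it is negative. A zero pre-activation is a *tie*. Unless stated otherwise, each tie may be given either value.

### B. The Path Space and Its Slices

As in [1], the path products and path features are

$$
\Lambda(w)_{i_d,\dots,i_0}=A^{(d)}_{i_d}A^{(d-1)}_{i_di_{d-1}}\cdots A^{(0)}_{i_1i_0},\qquad
\phi(x,w)=\tau(x)\otimes\sigma^{(1)}(x)\otimes x .
$$

Here $\tau(x)=\sigma^{(d)}(x)\otimes\cdots\otimes\sigma^{(2)}(x)$ collects the gates above the first layer, and $\tau=1$ if $d=1$. Then $\mathcal N_w(x)=\langle\Lambda(w),\phi(x,w)\rangle$.

For a path tensor $V$, the *slice* $V_i$ is the matrix obtained by fixing $i_1=i$. Its rows are indexed by $\pi=(i_d,\dots,i_2)$ and its columns by $i_0$. We have

$$
\Lambda(w)_i=o_i\otimes a_i,\qquad \phi(x,w)_i=\sigma^{(1)}_i(x)\,\tau(x)\otimes x, \tag{2}
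$$

where $o_i(\pi)=A^{(d)}_{i_d}\cdots A^{(1)}_{i_2i}$. All these slices have rank at most one.

### C. Assumptions

**Assumption M (Max-Margin [1]).** The network separates $S$, and $\Lambda(w)$ maximizes

$$
\operatorname{mar}(V)=\min_k\; y^k\langle V,\phi(x^k,w)\rangle/\lVert V\rVert
$$

over all nonzero path tensors $V$.

By the SVM optimality conditions, a separating network is max-margin exactly when $\Lambda(w)$ is a nonnegative combination of the vectors $y^k\phi(x^k,w)$ at the points that minimize $y^k\mathcal N_w(x^k)$. The points with nonzero coefficients are its *support vectors*, and $s$ is their number.

**Assumption G (Generic Inputs).** One of the following holds.

1. The inputs $x^1,\dots,x^m$ are linearly independent.
2. The inputs are random and almost surely pairwise linearly independent. They have a joint density on $M_1\times\cdots\times M_m$, where each $M_k$ is a linear subspace or a sphere centered at the origin, of dimension at least one.

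### D. Scope of the Data Assumption

Assumption G places no restriction on the labels. For $f\ge2$, it covers independent samples of any size from any density on $\mathbb R^f$ or on the unit sphere. Taking each $M_k$ to be a line, it also covers any fixed set of pairwise non-parallel images whose brightnesses are perturbed by independent continuous noise, however small.

### E. Depth Collapse

Proofs are in the Appendix.

**Theorem 1.** *Under Assumption G, the following holds almost surely, simultaneously for all labelings, depths and widths. For every max-margin network $w$ there are scalars $c_i$ and a function $\lambda>0$ such that*

$$
\mathcal N_w(x)=\lambda(x)\sum_{i=1}^{\Omega_1}c_i\,\rho(a_i\cdot x)\qquad\text{for all }x\in\mathbb R^f .
$$

*Here $c_i=0$ whenever $\Lambda(w)_i=0$. For ReLU, $\lambda\equiv1$.*

The argument has two steps.

1. By (2), the SVM solution must have slices of rank at most one. Once the gates and support vectors are fixed, this is a polynomial condition on the inputs. If it holds with positive probability, it holds identically, so it survives changing the signs of the inputs. A lemma on quadratic forms then extends it to the whole span of the support features.
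2. It follows that two support vectors with nonzero gates at a common first-layer neuron have proportional gates in all later layers. This leaves those layers nothing to compute.

For ReLU the same rigidity usually rules out deep networks altogether.

**Theorem 2.** *Let $\beta=0$. Under Assumption G, almost surely, every max-margin network with $d\ge2$ on a sample containing both labels has these two properties.*

*(a) Some last-layer neuron has a tie at a training input, and that tie is counted as closed.*

*(b) Two training inputs with opposite labels have inner product at most zero.*

The local linearization that motivates Assumption M in [1] supposes that there are no ties. By (a), on generic data no deep ReLU network meets both conditions. By (b), no treatment of ties helps when the inputs have positive coordinates. In particular, gradient descent cannot converge to a deep max-margin ReLU network on such data.

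Appendix F gives three examples showing that these theorems are sharp. The collapse stops at one hidden layer, the exception in Theorem 2 occurs, and Assumption G cannot be removed from Theorem 2.

## IV. SAMPLE COMPLEXITY LOWER BOUNDS

The next theorem applies to all max-margin networks at once. It therefore binds even a procedure that knows the distribution and chooses the architecture after seeing the data.

**Theorem 3.** *Let $\beta\in[0,1)$.*

*(a) For every $L\ge2$ there is a distribution on $\mathbb R^2\times\{\pm1\}$ on which a network with $L$ hidden layers of width $3$ has zero risk, and for which the following holds. For every $m$, almost surely, every max-margin network has risk at least*

$$
\frac12-\frac{\min\{\Omega_1,\,2s\}+1}{2^{L+1}} .
$$

*(b) There is a distribution with standard Gaussian inputs in $\mathbb R^2$ on which a network with two hidden layers of width $4$ has zero risk, and for which the following holds. For every $m$, almost surely, every max-margin network has risk at least $1/6$.*

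In (a), risk at most $1/4$ requires $m\ge s\ge2^{L-2}$ and $n\ge 2^{L-2}$. For (1) to certify that risk, one needs $m\ge4ns\ge4^{L-1}$.

Without Assumption M both problems need few samples. Networks with $W$ weights, $L+1$ layers and activation $\rho$ have VC dimension $O(WL\log W)$ [14]. In a class of VC dimension $v$, a sample of size $O((v\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ ensures, with probability $1-\delta$, that every consistent classifier has risk at most $\epsilon$ [15]. So in (a), with probability $0.99$, every interpolating network of width $3$ and depth $L$ has risk at most $1/4$ after $O(L^2\log L)$ examples. In (b), the risk of interpolating networks of the stated size tends to zero.

### A. On Relaxing the Assumption

For a separating network, define the *margin ratio*

$$
\kappa(w)=\frac{\operatorname{mar}(\Lambda(w))}{\max_V\operatorname{mar}(V)}\in(0,1].
$$

Assumption M says that $\kappa=1$. The natural relaxation asks only for $\kappa\ge1-\epsilon$. It takes $s$ to be the number of support vectors of the SVM fitted to the features $\phi(\cdot,w)$, which is the quantity measured in the experiments of [1].

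**Theorem 4.**

*(a) Let $\beta=0$ and count ties as closed. Let $w$ have $d$ hidden layers of width at most $\Omega$, and let it separate an arbitrary sample $S$. For every $L\ge1$ there is a network $w'$ with $d+L$ hidden layers of width at most $3\Omega+2$ such that $\mathcal N_{w'}=\mathcal N_w$ everywhere and $\kappa(w')\ge1-C2^{-L}$. The constant $C$ depends only on $w$ and $S$.*

*(b) For all $\beta\in[0,1)$, $m\ge1$ and $\epsilon>0$ there is a finite family of distributions with two properties. Under each one, with probability at least $1-2(3/4)^m$, the sample is separated by a network with $n=2$, $s=2$ and $\kappa\ge1-\epsilon$. Yet every learning rule has expected risk at least $1/8$ under one of them.*

By (a), the relaxed assumption places no restriction on the function of a separating ReLU network. By (b), it supports no distribution-free bound in $n$, $s$, $m$ and $\delta$ that vanishes as $m$ grows, even if $\epsilon$ shrinks with $m$.

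### B. On Limitations and Further Research

Our results do not contradict (1), or the close agreement between trained networks and path-space SVMs reported in [1]. They limit the networks to which (1) can apply.

We have not treated biases, convolutions, negative slopes or fractional gates at ties. Assumption G also excludes discrete inputs and inputs with an appended constant coordinate, unless they are linearly independent. The sign-change argument is unavailable in those cases, and we do not know whether collapse persists with a constant coordinate. We also do not know whether, for $\beta>0$, almost every sample admits a max-margin network of some width.

## V. CONCLUSION

On generic data, a network that is an SVM in its own path space is a classifier with one hidden layer. Enforcing this property can cost exponentially many samples or prevent learning, and requiring it only approximately does not control the risk. A sample compression theory that explains the benefits of depth will therefore need a different hypothesis.

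## APPENDIX

### A. Support Vectors That Share a Neuron

**Lemma 1.** *Let $\phi_1,\dots,\phi_r$ be linearly independent vectors in a Euclidean space. For $y\in\{\pm1\}^r$, let $V_y$ be the unique vector in their span with $\langle V_y,\phi_k\rangle=y_k$ for all $k$. If a quadratic form $q$ vanishes at every $\phi_k$ and at every $V_y$, then it vanishes on the whole span.*

*Proof.* Let $\Phi$ have columns $\phi_k$, and put $G=\Phi^\top\Phi$, which is positive definite. Write $q(\Phi c)=c^\top Qc$ with $Q$ symmetric. Since $q(\phi_k)=0$, the diagonal of $Q$ is zero.

Put $D=G^{-1}QG^{-1}$. As $V_y=\Phi G^{-1}y$, we have $y^\top Dy=0$ for every sign vector $y$. For $j\ne k$, multiplying by $y_jy_k$ and averaging over $y$ gives $D_{jk}=0$. So $D$ is diagonal, and

$$
0=\operatorname{tr}(DQ)=\operatorname{tr}(DGDG)=\lVert G^{1/2}DG^{1/2}\rVert_F^2 .
$$

Hence $D=0$ and $Q=0$. ∎

Let $w$ be a max-margin network. Rescale its output layer so that $\min_ky^k\mathcal N_w(x^k)=1$; this changes no gate. Write $\Lambda=\Lambda(w)$, $\phi_k=\phi(x^k,w)$ and $\tau_k=\tau(x^k)$. By Carathéodory's theorem for cones, there is a set $I$ of support vectors with linearly independent features such that

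$$
\Lambda=\sum_{k\in I}\alpha_ky^k\phi_k,\qquad \alpha_k>0,\qquad \langle\Lambda,\phi_k\rangle=y^k\quad(k\in I). \tag{3}
$$

In particular $\tau_k\neq0$ for $k\in I$. Put $I_i=\{k\in I:\sigma^{(1)}_i(x^k)\ne0\}$.

**Lemma 2.** *Under Assumption G, almost surely, for every labeling, every max-margin network and every first-layer neuron $i$, the tensors $\tau_k$ with $k\in I_i$ are parallel.*

*Proof.* Suppose first that the inputs are linearly independent. By (2) and (3),

$$
\Lambda_i=\sum_{k\in I_i}\alpha_ky^k\sigma^{(1)}_i(x^k)\,\tau_k\otimes x^k .
$$

The rank of this matrix is $\dim\operatorname{span}\{\tau_k:k\in I_i\}$, and by (2) it is at most one.

Now suppose that the inputs have a density on $M=M_1\times\cdots\times M_m$. Define a *configuration* to consist of:

- an architecture, a set $I\subseteq[m]$ and labels $y\in\{\pm1\}^I$;
- gate vectors $\sigma_k^{(l)}\in\{\beta,1\}^{\Omega_l}$ for $k\in I$ and $l\le d$;
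- a $2\times2$ minor $q$ of one slice, viewed as a quadratic form on path space.

There are countably many configurations. Fix one. For $z=(z^1,\dots,z^m)\in M$, let $\Phi(z)$ have columns $\sigma_k^{(d)}\otimes\cdots\otimes\sigma_k^{(1)}\otimes z^k$ for $k\in I$. The gates stay frozen as $z$ varies and need not come from a network. Put $G(z)=\Phi(z)^\top\Phi(z)$ and

$$
P(z)=q\big(\Phi(z)\operatorname{adj}(G(z))\,y\big).
$$

This is a polynomial in $z$. Where $\det G(z)\ne0$, it equals $(\det G(z))^2\,q(V_y(z))$, with $V_y(z)$ as in Lemma 1.

The set $M$ is a connected real-analytic manifold. So either $P$ vanishes identically on $M$, or its zero set in $M$ has measure zero. Almost surely, the sample $x=(x^1,\dots,x^m)$ has pairwise independent inputs and avoids all these countably many null sets. Fix such a sample.

Take a max-margin network, with its set $I$, labels and gates, and take any slice minor $q$. By (3), $\Lambda=V_y(x)$, and by (2), $q(\Lambda)=0$. Thus $P(x)=0$, so $P$ vanishes on all of $M$.

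For $\varepsilon\in\{\pm1\}^I$, replace each $x^k$ with $k\in I$ by $\varepsilon_kx^k$. The resulting point $z$ lies in $M$, since $M_k=-M_k$. The columns of $\Phi(z)$ are $\varepsilon_k\phi_k$. They are independent, and $V_y(z)=V_{\varepsilon y}(x)$, where $\varepsilon y$ is the coordinatewise product. Hence $q(V_{y'}(x))=0$ for every sign vector $y'$. Also $q(\phi_k)=0$ by (2). By Lemma 1, $q$ vanishes on the span of the $\phi_k$.

This holds for every slice minor. So for distinct $j,k\in I_i$, the matrix

$$
(\phi_j+\phi_k)_i=\sigma^{(1)}_i(x^j)\,\tau_j\otimes x^j+\sigma^{(1)}_i(x^k)\,\tau_k\otimes x^k
$$

has rank at most one. Both gates are nonzero and $x^j,x^k$ are independent, so $\tau_j$ and $\tau_k$ are parallel. ∎

### B. Theorem 1: Collapse to One Hidden Layer

The case $d=1$ is immediate, so let $d\ge2$. Choose $t_i=\tau_k$ for some $k\in I_i$, or $t_i=0$ if $I_i$ is empty. By Lemma 2 and (3), $\Lambda_i$ is $t_i$ tensored with a vector. Comparing with (2) gives

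$$
\Lambda_i=\eta_i\,t_i\otimes a_i
$$

for a scalar $\eta_i$, which we take to be $0$ if $\Lambda_i=0$. Therefore, for every $x$,

$$
\mathcal N_w(x)=\sum_i\eta_i\,\langle t_i,\tau(x)\rangle\,\rho(a_i\cdot x). \tag{4}
$$

**The case $\beta>0$.** No gate is zero, so $I_i=I$ for all $i$, and we may take every $t_i$ to be the same tensor $t$. All entries of $t$ and $\tau(x)$ are positive. So (4) is the claim, with $c_i=\eta_i$ and $\lambda(x)=\langle t,\tau(x)\rangle$.

**The case $\beta=0$.** Parallel nonzero tensors with entries in $\{0,1\}$ are equal. Hence

$$
\tau_k=t_i\quad(k\in I_i),\qquad \eta_ia_i=\sum_{k\in I_i}\alpha_ky^kx^k. \tag{5}
$$

Put $g(x)=\sum_i\eta_i\rho(a_i\cdot x)$. We determine the signs of the weights.

*Step 1: the upper layers.* Fix $k\in I$ and $\pi=(i_d,\dots,i_2)$ with $\tau_k(\pi)=1$. For $2\le l\le d$, let $p_l\ge0$ be the pre-activation of neuron $i_l$ at $x^k$. Let $b_l$ be the product of the weights along $\pi$ from that neuron to the output.

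Expanding $p_l$ over paths shows that $b_lp_l$ is a sum of terms $\Lambda_i(\pi',\cdot)\cdot x^k$. The sum runs over the pairs $(\pi',i)$ whose neurons are all open at $x^k$ and for which $\pi'$ agrees with $\pi$ in layers $l,\dots,d$. For such a pair, $k\in I_i$, so $t_i(\pi')=\tau_k(\pi')=1$ and the term equals $\eta_i\rho(a_i\cdot x^k)$. Closed first-layer neurons contribute nothing to $g(x^k)$. So $b_lp_l$ is a positive integer multiple of $g(x^k)$.

By (4) and (5), we also have $y^k=\mathcal N_w(x^k)=\lVert\tau_k\rVert^2g(x^k)$. Thus every $b_l$ is nonzero and has sign $y^k$. Taking ratios of consecutive $b_l$ gives:

> (∗) If $k\in I$ and $\tau_k(\pi)=1$, then the weights between consecutive neurons of $\pi$ are positive, and the output weight $A^{(d)}_{i_d}$ has sign $y^k$.

*Step 2: the first layer.* Let $\eta_i\ne0$. By (5) and (∗), all points of $I_i$ have the same label $\varepsilon_i$. Taking the inner product of (5) with $a_i$ gives

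$$
\eta_i\lVert a_i\rVert^2=\varepsilon_i\sum_{k\in I_i}\alpha_k\,a_i\cdot x^k .
$$

Each $a_i\cdot x^k$ in this sum is nonnegative, so $\eta_i$ has sign $\varepsilon_i$.

Call a path *live* if its product of weights is nonzero. A live path through $(\pi,i)$ has $\eta_i\neq0$, $t_i(\pi)=1$ and $b_2A^{(1)}_{i_2i}=\eta_i$. Both $b_2$ and $\eta_i$ have sign $\varepsilon_i$, so $A^{(1)}_{i_2i}>0$. We have shown:

> (∗∗) On a live path through first-layer neuron $i$, all weights between hidden layers are positive, and the output weight has the sign of $\eta_i$.

*Step 3: removing the nonlinearities.* Set to zero every weight that lies on no live path. Such a weight is already zero, or leaves a neuron whose output is identically zero, or enters a neuron that does not influence the output. So neither $\mathcal N_w$ nor $\Lambda$ changes.

By (∗∗), all pre-activations in layers $2,\dots,d$ are now nonnegative at every input, and $\rho$ acts there as the identity. Hence

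$$
\mathcal N_w(x)=\sum_i\lVert t_i\rVert_1\,\eta_i\,\rho(a_i\cdot x), \tag{6}
$$

which is the claim with $\lambda\equiv1$. ∎

### C. Theorem 2: Obstructions for ReLU

We keep the notation of Appendix B and work with the original weights. Since both labels occur, $\mathcal N_w$ takes both signs. By (6), some $\eta_i$ is positive and some is negative. By Step 2, $I$ then contains a point $k$ with $y^k=-1$.

If $\eta_i>0$, then $I_i$ contains only positive examples, so $k\notin I_i$. Therefore

$$
a_i\cdot x^k\le0\qquad\text{whenever }\eta_i>0. \tag{7}
$$

By (5), such an $a_i$ is a positive combination of positively labeled inputs. One of them must have inner product at most zero with $x^k$. This proves (b).

For (a), take a live path through a neuron $i$ with $\eta_i>0$, and let $j$ be its neuron in layer $d$. By (∗∗), $A^{(d)}_j>0$. Again by (∗∗), every live path through $j$ uses a first-layer neuron $i'$ with $\eta_{i'}>0$. By (7), all those neurons output zero at $x^k$. So the pre-activation of $j$ at $x^k$ is zero.

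Suppose this tie were counted as open. Since $\tau_k\ne0$, there would be a $\pi$ through $j$ with $\tau_k(\pi)=1$. Then (∗) would give $A^{(d)}_j<0$, a contradiction. ∎

### D. Theorem 3: The Two Distributions

Both input distributions below have densities on $\mathbb R^2$. By Theorem 1, almost surely every max-margin network predicts $\operatorname{sign}g$ for some $g(x)=\sum_ic_i\rho(a_i\cdot x)$.

**Part (a).** Let $x=r(1,t)$, with $r$ uniform on $[1,2]$ and $t$ independent and uniform on $[0,1]$. Put $z_0=x_2$ and $z_{l+1}=|2z_l-x_1|$, and let $y=\operatorname{sign}(2z_L-x_1)$.

Since $|u|=(\rho(u)+\rho(-u))/(1-\beta)$ and $\rho(x_1)=x_1$, each step uses one layer of three neurons. The ratio $z_L/x_1$ maps each of the $2^L$ dyadic intervals of $t$ affinely onto $[0,1]$. So each interval carries each label on exactly half of its length.

We count the breakpoints of $t\mapsto g(1,t)$. The tensor $\Lambda(w)$ is a combination of the features of $s$ points. By (2), its slice at $i$ depends on $i$ only through the gates of neuron $i$ at those points.

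Order these points by their values of $t$, which are almost surely distinct. If $c_i\ne0$, then $a_i\ne0$, and the open gates of neuron $i$ form an initial or final segment, however a tie is resolved. There are at most $2s$ such segments. A nonzero slice determines $a_i$ up to scale, and so determines the breakpoint of neuron $i$. Hence $g(1,\cdot)$ has at most $K=\min\{\Omega_1,2s\}$ breakpoints.

Every discontinuity of $\operatorname{sign}g(1,\cdot)$ is a zero of $g(1,\cdot)$ on a closed affine piece where it is not identically zero. Each piece has at most one such zero, so there are at most $K+1$ discontinuities. The prediction is therefore constant inside at least $2^L-K-1$ dyadic intervals, and each contributes $2^{-L-1}$ to the risk. This is the stated bound.

**Part (b).** Let $x$ be standard Gaussian. Put $p=x_1$ and $q=|x_1|-\sqrt3\,|x_2|$, and let $y=\operatorname{sign}(pq)$. In polar coordinates, $y=\operatorname{sign}\cos3\theta$.

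Both $p$ and $q$ are linear combinations of the four neurons $\rho(\pm x_1),\rho(\pm x_2)$. The function $|p+q|-|p-q|$ has the sign of $pq$ and needs four more neurons in a second layer.

Since $\rho(u)-\rho(-u)=(1+\beta)u$, there is a vector $v$ with $g(x)-g(-x)=v\cdot x$. The label is odd almost everywhere. So if both $x$ and $-x$ are classified correctly, then $y(x)\,v\cdot x>0$.

A half-circle consists of one full period of $\cos3\theta$ and a further arc of length $\pi/3$. At most $2/3$ of it is therefore labeled $+1$, and $\Pr[y(x)\,v\cdot x>0]\le2/3$. With probability at least $1/3$, one of $x$ and $-x$ is misclassified. These two points have the same distribution, so the risk is at least $1/6$. ∎

### E. Theorem 4: Approximately Max-Margin Networks

**Part (a).** Let $\mu=\min_k y^k\mathcal N_w(x^k)>0$, attained at the input $x^*$. Put $u(x)=x\cdot x^*/\lVert x^*\rVert^2$. We rebuild the $d$ layers so that each new layer has three properties.

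1. One distinguished neuron outputs $\rho(u)$. After the first layer, its only nonzero incoming weight is a weight $1$ from the previous distinguished neuron.
2. Every other neuron has pre-activation at most zero at $x^*$.
3. The function $u$ and all outputs of the corresponding original layer are linear combinations of the new layer's outputs.

Suppose the earlier layers have been built. Then $u$ and each original pre-activation $p$ of the current layer are linear combinations of the previous outputs, or of the inputs in the first layer.

Include the neurons $\rho(u)$ and $\rho(-u)$. If $p(x^*)\le0$, include $\rho(p)$. Otherwise put $\hat p=p-p(x^*)u$, which vanishes at $x^*$, and include $\rho(-p)$, $\rho(\hat p)$ and $\rho(-\hat p)$. Properties 1 and 2 hold, and the width is at most $3\Omega+2$. Property 3 follows from

$$
u=\rho(u)-\rho(-u),\qquad \rho(p)=\rho(-p)+\rho(\hat p)-\rho(-\hat p)+p(x^*)u .
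$$

The remainder $R=\mathcal N_w-\mathcal N_w(x^*)\rho(u)$ is a linear combination of the outputs of layer $d$, and $R(x^*)=0$. Let $C_0$ be the sum of the squared path products of the network that computes $R$ in this way.

Append $L$ layers of five neurons: the distinguished neuron, two copies of $\rho(R)$, and two copies of $\rho(-R)$. After the first appended layer, each copy averages the two preceding copies of its kind. The output is $\mathcal N_w(x^*)\rho(u)$, plus the average of the copies of $\rho(R)$, minus the average of the copies of $\rho(-R)$. This defines $w'$, and $\mathcal N_{w'}=\mathcal N_w$.

For each sign there are $2^L$ routes through the copies, each of absolute weight $2^{-L}$. The only other live paths run along the distinguished neurons. Hence

$$
\lVert\Lambda(w')\rVert^2=\mu^2/\lVert x^*\rVert^2+2^{1-L}C_0 .
$$

Only the distinguished neurons are open at $x^*$, so $\max_V\operatorname{mar}(V)\le\lVert\phi(x^*,w')\rVert=\lVert x^*\rVert$. With $C=C_0\lVert x^*\rVert^2/\mu^2$, we obtain

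$$
\kappa(w')\ge\frac{\mu}{\lVert\Lambda(w')\rVert\,\lVert x^*\rVert}=\big(1+2^{1-L}C\big)^{-1/2}\ge1-C2^{-L}.
$$

**Part (b).** Work in $\mathbb R^2\times\mathbb R^{2m}$. Put

$$
x^\pm=(\pm2,1,0),\qquad u_\pm=x^\pm-\beta x^\mp,\qquad \mu=\lVert u_\pm\rVert^2=4(1+\beta)^2+(1-\beta)^2 .
$$

Let $B=2\mu/(1-\beta)^2$, and let $\xi^j=(0,B,He_j)$ for $j\le2m$, where $H$ is large. For $b\in\{\pm1\}^{2m}$, the distribution $\mathcal D_b$ gives mass $1/4$ to each of $(x^\pm,\pm1)$ and mass $1/(4m)$ to each $(\xi^j,b_j)$. With probability at least $1-2(3/4)^m$, the sample contains both $x^+$ and $x^-$. Assume that it does.

Consider the network

$$
\mathcal N(x)=\rho(a_+\cdot x)-\rho(a_-\cdot x),\qquad a_\pm=u_\pm\pm(0,0,2Bb/H).
$$

Its gates are $(1,\beta)$ at every positive example and $(\beta,1)$ at every negative one, with no ties. The tensor $V=\phi(x^+)-\phi(x^-)$ has slices $u_+$ and $-u_-$, and

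$$
\langle V,\phi(x^\pm)\rangle=\pm\mu,\qquad \langle V,\phi(\xi^j)\rangle=(1-\beta)^2B\,b_j=2\mu b_j .
$$

So $V/\mu$ is the SVM solution, with support vectors $x^+$ and $x^-$.

The network has $\mathcal N(x^\pm)=\pm\mu$ and $b_j\mathcal N(\xi^j)=2\mu+2B(1+\beta)$. It therefore separates the sample, and

$$
\kappa^2=\frac{\lVert V\rVert^2}{\lVert\Lambda\rVert^2}=\frac{2\mu}{2\mu+16mB^2/H^2}.
$$

For large $H$ we have $\kappa\ge1-\epsilon$.

Finally, draw $b$ uniformly. At least $m$ of the points $\xi^j$ are absent from the sample, and given the sample their labels are fair coins. Every rule thus has average risk at least $m\cdot\frac1{4m}\cdot\frac12=\frac18$, so some $b$ attains this value or more. ∎

### F. Examples Showing Sharpness

**The collapse stops at one hidden layer.** Let $\beta>0$ and $0<\theta<(1-\beta)/(1+\beta)$, and take

$$
\mathcal N(x)=-\rho(x_2-\theta x_1)-\rho(-x_2-\theta x_1).
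$$

Put $\mu=1-\beta-\theta(1+\beta)$ and $r=\mu/(2\beta\theta)$. Label $(1,\pm1)$ negative and $(r,0)$ positive. No homogeneous linear classifier fits these points. All three have $y\mathcal N=\mu$, and

$$
\Lambda=\alpha_0\,\phi(r,0)-\alpha\,\phi(1,1)-\alpha\,\phi(1,-1),\qquad \alpha=\frac1{1-\beta},\quad \alpha_0=\frac{\theta+\alpha(1+\beta)}{\beta r}.
$$

So the network is max-margin.

The three features are independent and there are no ties. For nearby inputs, the interpolating tensor with the same gates still has positive coefficients. Its negated slices are the rows of a network with those same gates. Nonlinear max-margin networks therefore exist on an open set of samples.

Appending the two neurons of $z\mapsto-\rho(-\rho(z))$ preserves $\Lambda$ and multiplies every training feature by $\beta$. So the example exists at every odd depth.

**The exception in Theorem 2 occurs.** Let $\beta=0$ and count ties as closed. Take nonzero inputs $x^+,x^-$ with labels $+1,-1$ and $x^+\cdot x^-\le0$. Pass $x\cdot x^\pm/\lVert x^\pm\rVert^2$ along two disjoint chains with unit weights, and give the chains output weights $\pm1$. Both points have margin $1$, and

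$$
\Lambda=\phi(x^+)/\lVert x^+\rVert^2-\phi(x^-)/\lVert x^-\rVert^2 .
$$

This network is max-margin at every depth.

**Assumption G is needed.** Let $\beta=0$, and compute

$$
\mathcal N(x)=3\rho(|x_1|)-\rho(|x_2|-|x_1|)
$$

with first layer $\rho(\pm x_1),\rho(\pm x_2)$. Take the twelve inputs obtained by changing coordinate signs in $(\frac13,\frac16)$, $(\frac65,\frac{19}5)$ and $(\frac45,\frac{21}5)$. Give the three groups labels $+1,+1,-1$ and coefficients $\alpha=3,\frac54,\frac54$.

Every point has $y\mathcal N=1$. In both $\Lambda$ and $\sum_k\alpha_ky^k\phi_k$, the rows through the neurons $\rho(\pm x_1)$ and $\rho(\pm x_2)$ are $\pm3e_1$ and $0$ for the first upper neuron, and $\pm e_1$ and $\mp e_2$ for the second. So this ReLU network has two hidden layers, has no ties, and is max-margin. By Theorem 2, almost every perturbation of its training inputs leaves no network with these three properties.
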